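\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sig}{\mathcal S}
\newcommand{\Beh}{\mathcal B}
\newcommand{\Op}{\mathcal O}
\newcommand{\La}{\mathcal L}
\newcommand{\OpFr}{\overline{\mathcal O}}
\newcommand{\OpSe}{\widehat{\mathcal O}}
\newcommand{\Nu}{\mathcal N}
\newcommand{\NuFr}{\overline{\mathcal N}}
\newcommand{\ID}{\mathbf 1}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
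\DeclareMathOperator{\Gl}{Gl}

\title{On optimal $\pi$-flat outputs for linear time-varying systems with several delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\pi$-flatness of linear differential-delay systems of full row rank, with meromorphic coefficients and finitely many constant delays, commensurate or not. For piecewise smooth signals that vanish in the remote past, we characterize it by a condition strictly weaker than hyper-regularity, and we compute a $\pi$-flat output with the shortest possible prediction horizon. With at least two inputs, we determine which monomials can serve as $\pi$, and hence when the system is flat. If moreover the delays are commensurate, we determine all the possible polynomials $\pi$.
\end{abstract}

\section{Introduction}

The systems studied here have the form
\begin{equation}\label{eq:sys}
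Ax=Bu,\qquad\text{or}\qquad F\xi=0\quad\text{with}\quad F\triangleq(A,-B),\quad \xi\triangleq\begin{pmatrix}x\\u\end{pmatrix},
\end{equation}
where $x$ has $n$ components, $u$ has $m\ge1$ components and $F$ has $n$ independent rows. The entries of $F$ are finite sums of terms $a(t)\,\delta^\gamma\partial^k$, in which:
\begin{itemize}
\item $a$ lies in the field $K$ of real meromorphic functions on $\RR$;
\item $\partial\triangleq d/dt$;
\item $\delta^\gamma f(t)\triangleq f(t-\gamma)$, and $\gamma\ge0$ lies in a fixed finitely generated subgroup $\Gamma\ne0$ of $\RR$.
\end{itemize}
The delays are \emph{commensurate} when $\Gamma$ is cyclic. In that case we choose the unit of time so that $\Gamma=\ZZ$.

\begin{ex}\label{ex:intro}
For $0<\tau_1<\tau_2$, consider
\[
\dot x_1(t)=u_1(t-\tau_1),\qquad \dot x_2(t)=t\,u_1(t-\tau_1)+u_2(t-\tau_2).
\]
The input can be recovered from $y=x$, provided that $y$ is known $\tau_2$ time units ahead. We shall see that another output needs only $\tau_1$ time units, and that no $\pi$-flat output needs fewer.
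\end{ex}

We first recall where the problem comes from. A system is \emph{flat} when its trajectories are parameterized freely and invertibly by an output \cite{FLMR}. Few delay systems have this property. Mounier and Fliess \cite{Mounier,FM} therefore allowed the inverse of a polynomial $\pi$ in the delays, which leads to \emph{$\pi$-freeness} of time-invariant systems. Chyzak, Quadrat and Robertz \cite{CQR} made the module-theoretic approach effective over Ore algebras. For differential systems without delays, Quadrat and Robertz \cite{QR07,QR14} computed flat outputs from Stafford's theorem \cite{Stafford}, according to which projective modules of rank at least two over a Weyl algebra of characteristic zero are free; see \cite{Bellamy} for a recent survey.

Meromorphic coefficients were considered by Morio, Cazaurang and L\'evine \cite{MCL}, who also outline the case of several delays on an example. The work closest to ours is that of Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM}, whose definition of $\pi$-flatness and whose signals we adopt. Their Theorem~1 states, for commensurate delays, that \eqref{eq:sys} is $\pi$-flat for \emph{some} $\pi$ exactly when $F$ is \emph{hyper-regular}.

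That theorem does not say which $\pi$ can be used. The choice matters: the smallest delay in $\pi$, called its \emph{order}, is the prediction made by $\pi^{-1}$, and $\pi^{-1}$ has infinite memory unless $\pi$ is a monomial. It is pointed out in \cite{ACLM} that the algorithms given there may miss the minimal degree and may fail to recognize a flat system, and the minimal order is left for future work. We know of no published solution of these questions for time-varying systems.

Our results are the following.
\begin{enumerate}[(1)]
\item For any delays and any $m$, $\pi$-flatness is equivalent to right invertibility of $F$ over a ring of series (Theorem~\ref{thm:crit}). Hyper-regularity is sufficient but not necessary, so this also corrects one implication of \cite[Thm.~1]{ACLM}.
\item For any delays and any $m$, a $\pi$-flat system has a shortest prediction horizon $h$. Algorithm~\ref{alg} computes $h$ and an output that attains it. The possible orders of $\pi$ are exactly the $\gamma\in\Gamma$ with $2\gamma\ge h$ (Theorem~\ref{thm:main}(a)).
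\item For any delays and $m\ge2$, we determine the possible monomials $\pi$. In particular, flatness reduces to the condition in (1) and the solvability of linear equations (Theorem~\ref{thm:main}(b), Corollary~\ref{cor}).
\item For commensurate delays and $m\ge2$, we determine the whole set of possible $\pi$, and so their exact minimal degree (Theorem~\ref{thm:main}(c), Corollary~\ref{cor}).
\end{enumerate}
Results (2) and (3) have analogues for outputs that depend on $x$ alone (Theorem~\ref{thm:zero}).

Section~\ref{sec:op} introduces the operators and the signals. Section~\ref{sec:mat} contains the results on matrices, and Section~\ref{sec:sys} applies them to systems. The examples of Section~\ref{sec:ex} show that the restrictions in (3) and (4) cannot be dropped. Two auxiliary lemmas are proved in the appendices.

\section{Operators}\label{sec:op}

\subsection{Ore polynomials}\label{sec:ore}

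The operators obey the rules
\[
\delta^\gamma a(t)=a(t-\gamma)\delta^\gamma,\qquad \partial a=a\partial+\dot a,\qquad \partial\delta^\gamma=\delta^\gamma\partial .
\]
Let $K[\delta^\pm]$ be the ring of finite sums $\sum_{\gamma\in\Gamma}a_\gamma\delta^\gamma$ with $a_\gamma\in K$. Let $K[\delta]$ be its subring with exponents in $\Gamma_+\triangleq\Gamma\cap[0,\infty)$, and $K(\delta)$ its skew field of fractions. We use the rings
\[
\Op\triangleq K[\delta][\partial]\ \subset\ \La\triangleq K[\delta^\pm][\partial]\ \subset\ \OpFr\triangleq K(\delta)[\partial].
\]
For $\Gamma=\ZZ$, the rings $\Op$ and $\OpFr$ are those of \cite{ACLM}. Matrices over $\La$ are called \emph{finite}: they involve finitely many delays and advances.

Fix a basis $\gamma_1,\dots,\gamma_s$ of $\Gamma$ and put $\delta_j\triangleq\delta^{\gamma_j}$. Put $R_j\triangleq K[\delta_1^{\pm1},\dots,\delta_j^{\pm1}]$ for $0\le j\le s$, and $R_{s+1}\triangleq\La$. We need three standard facts.
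\begin{enumerate}[(F1)]
\item As an iterated skew Laurent extension of $K[\partial]$, the ring $\La$ is a Noetherian domain of global dimension at most $s+1$, and its finitely generated projective modules are stably free \cite[1.4.5, 7.5.3, \S12.3]{MR}.
\item Each $R_j\setminus\{0\}$ is a left and right Ore set of $\La$. For $j\le s$, the shifts and the derivation extend to the skew field of fractions $K_j$ of $R_j$, and the localization is $\La_j\triangleq K_j[\delta_{j+1}^{\pm1},\dots,\delta_s^{\pm1}][\partial]$. Thus $\La_0=\La$ and $\La_s=\OpFr$.
\item An Ore polynomial ring in one variable over a skew field, with bijective twist, is Euclidean on both sides. Over such a ring, for instance $K[\partial]$ or $\OpFr$, column operations bring a matrix to echelon form, and the kernel of a matrix is a free direct summand.
\end{enumerate}

\begin{lem}\label{lem:bimod}
A non-zero additive subgroup $J\subset\La$ with $KJK\subset J$ contains some $\delta^\beta$.
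\end{lem}
\begin{proof}
Choose $0\ne w=\sum w_\gamma\delta^\gamma\in J$, with $w_\gamma\in K[\partial]$, for which $\sum_{w_\gamma\ne0}(1+\deg w_\gamma)$ is minimal. Let $w_\beta\neq0$. If a prime denotes the formal derivative with respect to $\partial$, then
\[
wt-(t-\beta)w=\sum_\gamma\bigl(w_\gamma'+(\beta-\gamma)w_\gamma\bigr)\delta^\gamma\in J .
\]
By minimality this element is zero. Hence $w_\gamma=0$ for $\gamma\ne\beta$, and $w_\beta\in K$.
\end{proof}

\subsection{Series and signals}

A subset of $\RR$ is \emph{left-finite} if it has finitely many points below any bound. Let $\OpSe$ be the ring of series $a=\sum_{\gamma\in\Gamma}a_\gamma\delta^\gamma$, with $a_\gamma\in K[\partial]$, whose support $\supp a$ is left-finite. The \emph{order} $\ord a$ is the least point of the support, with $\ord0=+\infty$. The \emph{initial coefficient} is $\ini a\triangleq a_{\ord a}$. We have $\ord(ab)=\ord a+\ord b$, so $\OpSe$ is a domain. The same notation is used for matrices, viewed as series with matrix coefficients. They satisfy $\ord(XY)\ge\ord X+\ord Y$.

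If $a\neq0$ and $\ini a\in K$, a geometric series inverts $a$. In particular $\OpFr\subset\OpSe$. A matrix of order $-\alpha$ reads its argument up to $\alpha$ time units ahead.

Note that $\Op=\{a\in\La:\ord a\ge0\}$. A common left denominator in $K[\delta^\pm]$ can be multiplied by any $\delta^\beta$. Hence, for $\gamma\in\Gamma_+$ and a finite family $X$ of elements of $\OpFr$,
\begin{equation}\label{eq:denom}
\ord X\ge-\gamma\iff \pi X\subset\Op\ \text{ for some $\pi\in K[\delta]$ of order $\gamma$}.
\end{equation}

The signal space $\Sig$, taken from \cite{ACLM} and going back to \cite{Zerz}, consists of the real functions on $\RR$ that vanish near $-\infty$ and are smooth outside a closed discrete set. Functions that agree outside such a set are identified, as is necessary for $K$ to act. The sums $\sum a_\gamma\delta^\gamma f$ are locally finite, so $\Sig$ is an $\OpSe$-module.

\begin{lem}\label{lem:signal}
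Let $0\ne a\in\OpSe$. Then $a\Sig\ne0$. Moreover, the following are equivalent: $\ini a\in K$; $a$ is a unit of $\OpSe$; $a$ is injective on $\Sig$.
\end{lem}
\begin{proof}
We may assume that $a=a_0+a'$ with $0\ne a_0\in K[\partial]$ and $\ord a'\ge\eta>0$. If $f$ is supported in $(0,\eta)$, then $af=a_0f$ on that interval. This gives $a\Sig\ne0$.

It remains to show that $a$ has a non-zero kernel when $\deg a_0\ge1$. We use the method of steps. Set $f=0$ on $(-\infty,0)$. Suppose that $f$ is defined, and smooth outside a finite set, on $(-\infty,k\eta)$. Then $a'f$ is known on $(k\eta,(k+1)\eta)$. Remove from this interval the finitely many singular points of $a'f$, the poles of the coefficients of $a_0$ and the zeros of its leading coefficient. On each remaining interval the regular linear equation $a_0f=-a'f$ has a smooth solution, and for $k=0$ we can choose a non-zero one. The resulting $f\in\Sig$ is non-zero and satisfies $af=0$.
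\end{proof}

\section{Matrices \& Weak Hyper-Regularity}\label{sec:mat}

\subsection{Right inverses}

Put $N\triangleq n+m$, and let $F\in\Op^{n\times N}$ have full row rank. By (F3) there is $W\in\Gl_N(\OpFr)$ such that
\begin{equation}\label{eq:echelon}
FW=(L,0),
\end{equation}
where $L\in\OpFr^{n\times n}$ is lower triangular with non-zero diagonal entries. Recall that $F$ is \emph{hyper-regular} when it has a right inverse over $\OpFr$ \cite[Prop.~1]{ACLM}.

\begin{defn}[Weak hyper-regularity]
The matrix $F$ is \emph{weakly hyper-regular} if it has a right inverse over $\OpSe$.
\end{defn}

\begin{prop}\label{prop:weak}
The following are equivalent:
\begin{enumerate}[(i)]
\item $F$ is weakly hyper-regular;
\item $\ini L_{jj}\in K$ for $j=1,\dots,n$;
\item $L$ is injective on $\Sig^n$.
\end{enumerate}
When they hold, $L\in\Gl_n(\OpSe)$.
\end{prop}
\begin{proof}
Under (ii) the triangular matrix $L$ is invertible over $\OpSe$, which gives (i) and (iii).

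Under (i) we have $LX=\ID_n$ for some $X$ over $\OpSe$. Since $\OpSe$ is a domain, the first row shows that $L_{11}$ is a unit and that $X_{1j}=0$ for $j>1$. So the lower right block of $L$ is right invertible, and (ii) follows by induction and Lemma~\ref{lem:signal}.

If (ii) fails, let $j$ be the last index for which $L_{jj}$ is not a unit. Take $z_i=0$ for $i<j$, and $z_j\ne0$ with $L_{jj}z_j=0$. The remaining equations of $Lz=0$ can be solved for $z_{j+1},\dots,z_n$. So (iii) fails.
\end{proof}

\subsection{Order reduction}

The reduction used in \cite{ACLM} lowers degrees in $\partial$. To control predictions we reduce with respect to the order instead. For $\Gamma=\ZZ$ this is the idea of Seshadri's proof \cite{Seshadri} that projective modules over a polynomial ring in two variables are free. When $\Gamma$ is dense, termination needs an additional argument.

We call $Q\in\OpFr^{r\times k}$ \emph{order-reduced} if $\ord Q=0$ and the columns of $\ini Q$ are right independent over $K[\partial]$. Then, for every non-zero matrix $X$ over $\OpSe$ with $k$ rows,
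\begin{equation}\label{eq:predict}
\ord(QX)=\ord X,\qquad \ini(QX)=(\ini Q)(\ini X).
\end{equation}
The definition and the results below have mirror versions for rows, in which series are written as $\sum\delta^\gamma a_\gamma$.

\begin{lem}[Division]\label{lem:div}
Let $Q\in\OpFr^{r\times k}$ be order-reduced and let $w\in\OpFr^{r\times1}$. Assume that $\ord(w-Qv)$ is bounded above for $v\in\OpFr^{k\times1}$. Then a finite number of steps yields $v\in\La^{k\times1}$ such that $\ini(w-Qv)$ is not in the column module of $\ini Q$. Any $v$ with this property maximizes $\ord(w-Qv)$ over $\OpFr^{k\times1}$.
\end{lem}
\begin{proof}
As long as $\ini w=(\ini Q)c$ with $c\in K[\partial]^{k\times1}$, replace $w$ by $w-Qc\,\delta^{\ord w}$. Each step strictly increases the order. Let $\Sigma$ be the monoid generated by $\supp Q$. It is left-finite, because $\supp Q$ is a left-finite subset of $[0,\infty)$. All the successive supports lie in the sum of $\Sigma$ and the original support of $w$, which is again left-finite. As the orders are bounded above, the process stops.

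Let $w'=w-Qv$ have the stated property. If $\ord(w'-Qv')>\ord w'$, then $\ini w'=\ini(Qv')=(\ini Q)(\ini v')$, a contradiction.
\end{proof}

\begin{prop}\label{prop:reduce}
Let $Q\in\OpFr^{r\times k}$ have a left inverse over $\OpFr$.
\begin{enumerate}[(i)]
\item There is $U\in\Gl_k(\La)$ such that $QU$ is order-reduced.
\item Among the left inverses of $Q$ over $\OpFr$, there is one of maximal order.
\end{enumerate}
\end{prop}
\begin{proof}
(i) For $k=1$, take $U=\delta^{-\ord Q}$. For $k>1$ we may assume by induction that $Q=(Q',w)$ with $Q'$ order-reduced. The last row $p$ of a left inverse of $Q$ satisfies $p(w-Q'v)=1$ for all $v$, so $\ord(w-Q'v)\le-\ord p$. Apply Lemma~\ref{lem:div}, and multiply the remainder on the right by a power of $\delta$. We may then assume that $\ord w=0$ and that $\ini w$ is not in the column module of $\ini Q'$.

If the columns of $\ini Q=(\ini Q',\ini w)$ are independent, we are done. Otherwise they generate a module of rank $k-1$. By (F3) there is $V\in\Gl_k(K[\partial])$ such that $(\ini Q)V$ consists of a basis of this module and a zero column. Thus $QV=(Q'',w'')$, where $Q''$ is order-reduced and the column module of $\ini Q''$ strictly contains that of $\ini Q'$. We start again with $QV$. Since $K[\partial]^{r\times1}$ is Noetherian, this happens only finitely often.

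(ii) Let $P$ be a left inverse. By (F3) the left kernel of $Q$, if it is not zero, is the row space of a right invertible matrix $G$. By the mirror version of (i) we may take $G$ order-reduced by rows. The left inverses of $Q$ are the matrices $P-ZG$, and each of their rows has order at most $-\ord Q$. Apply the mirror version of Lemma~\ref{lem:div} to each row of $P$.
\end{proof}

\subsection{Unimodular columns}

The next proposition is Stafford's theorem for the ring $\La$. The descending induction and the choice of $g_1,g_2$ are those of his proof for the Weyl algebra \cite{Stafford}; see also \cite{Leykin}.

\begin{prop}\label{prop:stafford}
Let $a\in\La^{r\times1}$ with $r\ge3$ and $\sum_i\La a_i=\La$. Then some matrix of $\Gl_r(\La)$ maps $a$ to a unit vector. Consequently, every finitely generated projective right $\La$-module of rank at least $2$ is free.
\end{prop}
\begin{proof}
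We show, for $j=s+1,s,\dots,0$, that after row operations $\La a_1+\La a_2$ contains a non-zero element of $R_j$. For $j=s+1$ a permutation suffices.

Suppose that $0\ne q=b_1a_1+b_2a_2\in R_j$ with $j\ge1$. Choose $c\in\sum_{i\ge3}\La a_i$ with $1-c\in\La a_1+\La a_2$. The Ore conditions give $(g_1,g_2)\ne(0,0)$ in $\La^2$ with $b_1g_1+b_2g_2=0$. By symmetry we assume that $g_2\ne0$. They also give $0\ne b\in\La$ with $ba_2\in\La q$. Put $v\triangleq bg_2\ne0$.

Let $S\subset\La_{j-1}$ be $K_{j-1}[\delta_j^{\pm1}]$ if $j\le s$, and $K_s[\partial]$ if $j=s+1$. Let $\bar c$ be the class of $c$ in $\La_{j-1}/\La_{j-1}q$. Consider the $S$-module $Y$ generated by the elements $\delta^\gamma\partial^k\bar c$ with $\gamma\in\supp v$ and $k\le\deg_\partial v$. By (F2), each of them is annihilated by a non-zero element of $R_j\subset S$. Hence $Y$ has finite dimension over $K_{j-1}$, and so finite length. It contains the real subspace $vK\bar c$.

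By Lemma~\ref{lem:length} of Appendix~\ref{app:length}, there is $f\in K$ such that $z\triangleq vf\bar c$ satisfies $\ann_S(z)\,vK\bar c\subset Sz$. The annihilator is non-zero by finite dimension. After clearing denominators, it contains some $0\neq d\in R_j$. Thus
\[
J\triangleq\{w\in\La: wK\bar c\subset Sz\}
\]
contains $dv\ne0$, and $KJK\subset J$. By Lemma~\ref{lem:bimod}, $J$ contains a unit $\delta^\beta$. Therefore $c\in\La_{j-1}q+\La_{j-1}vfc$.

Now perform the row operations $a_i'\triangleq a_i+g_ifc$ for $i=1,2$. The left ideal $\La_{j-1}a_1'+\La_{j-1}a_2'$ contains $q=b_1a_1'+b_2a_2'$, and then $vfc=ba_2'-ba_2$. So it contains $c$, hence $a_1$ and $a_2$, hence $1$. Clearing denominators completes the induction step.

For $j=0$ we obtain $\La a_1+\La a_2=\La$. We can then turn $a_3$ into $1$ and clear the other entries.

Finally, if $M\oplus\La\cong\La^{r\times1}$ with $r\ge3$, then $M\cong\La^{r\times1}/a\La$ for a column $a$ as above, so $M$ is free. The last assertion follows from (F1) by cancelling one summand $\La$ at a time.
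\end{proof}

\section{Systems}\label{sec:sys}

\subsection{The framework}

We return to \eqref{eq:sys}, with $F\in\Op^{n\times N}$ of full row rank. Its \emph{behavior} is $\Beh\triangleq\{\xi\in\Sig^N:F\xi=0\}$. We also use the \emph{completed system module} and the kernels
\[
\widehat{\mathcal M}\triangleq\OpSe^{1\times N}/\OpSe^{1\times n}F,\qquad
\NuFr\triangleq\{w\in\OpFr^{N\times1}:Fw=0\},\qquad \Nu\triangleq\NuFr\cap\La^{N\times1}.
\]
The last $m$ columns of the matrix $W$ in \eqref{eq:echelon} form a basis of the right module $\NuFr$. Every basis of $\NuFr$ is therefore a left invertible matrix.

\begin{defn}
A \emph{projector} of \eqref{eq:sys} is a matrix $E\in\OpFr^{N\times N}$ such that $FE=0$ and $Ew=w$ for all $w\in\NuFr$. The \emph{horizon} of \eqref{eq:sys} is
\[
h\triangleq\min\{-\ord E: E\text{ is a projector}\}.
\]
\end{defn}

The conditions on $E$ are linear. For instance, if $FR=\ID_n$ with $R$ over $\OpFr$, then $\ID_N-RF$ is a projector.

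\begin{lem}\label{lem:horizon}
The module $\NuFr$ has an order-reduced basis. For any such basis $Q$, the map $P\mapsto QP$ is a bijection from the left inverses of $Q$ over $\OpFr$ to the projectors, and $\ord(QP)=\ord P$. The minimum $h$ exists and lies in $\Gamma_+$.
\end{lem}
\begin{proof}
The basis exists by Proposition~\ref{prop:reduce}(i). The equation $FE=0$ means that $E=QP$ for a unique $P$, and then $EQ=Q$ means that $PQ=\ID_m$. The orders agree by \eqref{eq:predict}. The minimum exists by Proposition~\ref{prop:reduce}(ii), and $PQ=\ID_m$ forces $\ord P\le0$.
\end{proof}

\subsection{$\pi$-flatness}

\begin{defn}[$\pi$-flatness, after {\cite[Def.~2]{ACLM}}]
A \emph{flat pair} consists of matrices $\bar P\in\OpFr^{m\times N}$ and $\bar Q\in\OpFr^{N\times m}$ such that
\[
\bar Q\Sig^m=\Beh\qquad\text{and}\qquad\bar P\bar Q=\ID_m .
\]
Let $0\ne\pi\in K[\delta]$. If $\pi\bar P$ and $\pi\bar Q$ have entries in $\Op$ for some flat pair, the system is \emph{$\pi$-flat}, $y=\bar P\xi$ is a \emph{$\pi$-flat output}, and we call $\pi$ \emph{admissible}. The system is \emph{flat} if $1$ is admissible.
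\end{defn}

\begin{thm}\label{thm:crit}
For any $\Gamma$ and any $m\ge1$, the following are equivalent:
\begin{enumerate}[(i)]
\item System \eqref{eq:sys} is $\pi$-flat for some $\pi$;
\item the completed system module $\widehat{\mathcal M}$ is free;
\item $F$ is weakly hyper-regular.
\end{enumerate}
When they hold, the flat pairs are the solutions of $F\bar Q=0$, $\bar P\bar Q=\ID_m$, and $\bar Q\bar P$ is a projector for each of them.
\end{thm}

\begin{rem}
Hyper-regularity, which is the condition stated in \cite[Thm.~1]{ACLM}, is not necessary. Take $\Gamma=\ZZ$ and $F=(1-\delta\partial)(\partial,-1)$. The factor $1-\delta\partial$ is not a unit of $\OpFr$, so $F$ is not hyper-regular. But a signal that vanishes near $-\infty$ and satisfies $w(t)=\dot w(t-1)$ is zero. Hence $\Beh=\{\dot x=u\}$, which is flat. The proof in \cite{ACLM} splits an exact sequence of signal spaces, and such a splitting need not be given by a matrix over $\OpFr$.
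\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
By \eqref{eq:echelon}, $\Beh=W(\ker L\times\Sig^m)$. Let $F\bar Q=0$ and $\bar P\bar Q=\ID_m$. Such pairs exist: take the last $m$ columns of $W$ and the last $m$ rows of $W^{-1}$. We have $\bar Q=W\binom{0}{X}$, where the square matrix $X$ is left invertible over $\OpFr$. Since $\OpFr$ embeds in a skew field, $X$ is invertible. Thus $\bar Q$ is a basis of $\NuFr$, the matrix $\bar Q\bar P$ is a projector, and $\bar Q\Sig^m=W(0\times\Sig^m)$. The pair is therefore flat exactly when $\ker L=0$.

Conversely, every flat pair satisfies $F\bar Q=0$, by the first assertion of Lemma~\ref{lem:signal}. With Proposition~\ref{prop:weak}, this proves the equivalence of (i) and (iii), and the last assertion.

If (iii) holds, then $L\in\Gl_n(\OpSe)$ and $\widehat{\mathcal M}\cong\OpSe^{1\times m}$. The map $v\mapsto vF$ on $\OpSe^{1\times n}$ is always injective, by \eqref{eq:echelon}. If (ii) holds, this map splits, which is (iii).
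\end{proof}

We now come to the main result.

\begin{thm}\label{thm:main}
Let $F$ be weakly hyper-regular, with horizon $h$.
\begin{enumerate}[(a)]
\item Let $\alpha,\beta\in\Gamma$. There is a flat pair with $\ord\bar P\ge-\alpha$ and $\ord\bar Q\ge-\beta$ if and only if $\alpha+\beta\ge h$. For $\gamma\in\Gamma_+$, there is an admissible polynomial of order $\gamma$ if and only if $2\gamma\ge h$.
\item Let $m\ge2$. A monomial $\pi=a\delta^\gamma\neq0$ is admissible if and only if $2\gamma\ge h$ and the system has a finite projector.
\item Let $m\ge2$ and $\Gamma=\ZZ$. A polynomial $\pi$ with at least two terms is admissible if and only if $2\ord\pi\ge h$.
\end{enumerate}
\end{thm}

\begin{rem}
With $\alpha=0$, part (a) says that $h$ is the least prediction needed to recover $\xi$ from a $\pi$-flat output that depends causally on $\xi$. The factor $2$ appears because $\pi^{-1}$ occurs both in $\bar P$ and in $\bar Q$.
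\end{rem}

\begin{cor}\label{cor}
Let $m\ge2$. System \eqref{eq:sys} is flat if and only if $F$ is weakly hyper-regular and there is a projector with entries in $\Op$. In particular, it is flat if $F$ has a right inverse over $\Op$.

If $\Gamma=\ZZ$ and $F$ is weakly hyper-regular, the least degree of an admissible polynomial is $\lceil h/2\rceil$ when there is a finite projector, and $\lceil h/2\rceil+1$ otherwise.
\end{cor}
\begin{proof}
A flat pair over $\Op$ gives the projector $\bar Q\bar P$ over $\Op$. Conversely, a projector over $\Op$ is finite and forces $h=0$, so (b) applies with $\gamma=0$. The degrees are read off from (b) and (c).
\end{proof}

Part (c) rests on the following lemma.

\begin{lem}\label{lem:generator}
Let $\Gamma=\ZZ$. Let $T$ be a left $\Op$-module of finite dimension over $K$, generated by the entries of $e=(e_1,\dots,e_m)^\top$, with $m\ge2$. Let $\rho\in K[\delta]$ have order $k$ and at least two terms, and assume that $\delta^kT=\delta^{k+1}T$. Then there is $U\in\Gl_m(\Op)$ such that $Ue=(z,0,\dots,0)^\top$ and $\rho z=0$.
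\end{lem}
\begin{proof}
Fix a non-constant $1$-periodic function $\theta\in K$. It commutes with $K[\delta]$.

\emph{Step 1. If $x\in T$ and $V\subset T$ is a real subspace with $\theta V\subset V$, then some $z\in x+V$ generates $\Op x+\Op V$.}
Take $z$ as in Lemma~\ref{lem:length}. The left ideal $J\triangleq\{f\in\Op:fV\subset\Op z\}$ satisfies $J\theta\subset J$ and contains $\ann z$. By finite dimension it contains a non-zero $l\in K[\partial]$. The map $l\mapsto l\theta-\theta l$ preserves $J$ and lowers a positive degree by exactly one. So $1\in J$. Hence $V\subset\Op z$, and then $x\in\Op z$.

\emph{Step 2. The real subspace $V_\rho\triangleq\{v\in T:\rho v=0\}$ spans $T$ over $K$.}
From $\delta^kT=\delta^{2k}T$ we get $T=\ker\delta^k+\delta^kT$, and $\ker\delta^k\subset V_\rho$. On $\delta^kT$ the operator $\delta$ is surjective. In coordinates it reads $x(t)\mapsto G(t)x(t-1)$, with $G$ invertible over $K$. By Lemma~\ref{lem:difference} of Appendix~\ref{app:difference}, $\delta^kT$ has a basis $(v_i)$ with $\delta v_i=v_i$.

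Write $\rho=\sum_j a_j\delta^j$. Since $\rho$ has at least two terms, the scalar equation $\sum_ja_j(t)b(t-j)=0$ is equivalent to a first-order system of size $\deg\rho-k\ge1$ with invertible companion matrix. By Lemma~\ref{lem:difference} it has a solution $0\ne b\in K$. Then $\rho(bv_i)=0$, and the $bv_i$ form a basis of $\delta^kT$.

\emph{Step 3.} By Steps 1 and 2, some $z\in V_\rho$ generates $T$. Step 1, applied to $x=e_1$ and $V=\sum_{i\ge2}\Op e_i$, gives row operations after which $e_1$ generates $T$. Add a multiple of $e_1$ to $e_2$ so that $e_2$ becomes $z$. Then use $z$ to clear all the other entries, and permute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For a flat pair, $\bar Q\bar P$ is a projector, so $\ord\bar Q+\ord\bar P\le-h$. Conversely, Lemma~\ref{lem:horizon} gives an order-reduced basis $Q_*$ of $\NuFr$ with a left inverse $P_*$ of order $-h$. By Theorem~\ref{thm:crit}, $(\delta^\beta P_*,\,Q_*\delta^{-\beta})$ is a flat pair, and its orders are $\beta-h$ and $-\beta$. This proves the first assertion. The second follows from \eqref{eq:denom} with $\alpha=\beta=\gamma$.

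\medskip
(b) If $a\delta^\gamma$ is admissible, then $2\gamma\ge h$ by (a), and the projector $\bar Q\bar P$ is finite.

Conversely, let $E$ be a finite projector and let $2\gamma\ge h$. Then $\Nu=E\La^{N\times1}$ is projective of rank $m\ge2$, hence free by Proposition~\ref{prop:stafford}. A basis $Q$ of $\Nu$ is also a basis of $\NuFr$. We may take it order-reduced, because the matrix $U$ of Proposition~\ref{prop:reduce}(i) lies in $\Gl_m(\La)$.

We now have two left inverses of $Q$. The first, $P_1$, is finite and is defined by $E=QP_1$. The second, $P_*$, has order $-h$ and comes from Lemma~\ref{lem:horizon}. Let $P_2$ be a finite truncation of the series $P_*$, and put
\[
P\triangleq P_2+(\ID_m-P_2Q)P_1 .
\]
Then $P$ is finite and $PQ=\ID_m$. Since $\ID_m-P_2Q=(P_*-P_2)Q$, we have $\ord P\ge-h$ when the truncation is long enough. The flat pair $(\delta^\gamma P,\,Q\delta^{-\gamma})$ is finite, and both its orders are at least $-\gamma$. Left multiplication by $a\delta^\gamma$ therefore gives matrices over $\Op$.

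\medskip
(c) The condition is necessary by (a). Assume that $\gamma\triangleq\ord\pi$ satisfies $2\gamma\ge h$.

Here $s=1$, so $\La$ has global dimension at most $2$ and the kernel $\Nu$ is projective. As in (b), it has an order-reduced basis $Q$. This matrix has entries in $\Op$, and by \eqref{eq:predict} it is a basis of the kernel of $F$ in $\Op^{N\times1}$. Define
\[
T\triangleq\Op^{1\times m}/\Op^{1\times N}Q,
\]
and let $e_1,\dots,e_m$ be the classes of the unit rows.

By Lemma~\ref{lem:horizon} and \eqref{eq:denom}, $Q$ has a left inverse with a left denominator $\rho_0\in K[\delta]$ of order $h$. Hence $\rho_0e_i=0$ for all $i$. As $\delta\Op=\Op\delta$, this gives $\delta^he_i\in\delta^{h+1}T$, and then $\delta^kT=\delta^{k+1}T$ for all $k\ge h$.

The localization of $\Op$ at $K[\partial]\setminus\{0\}$ is the Euclidean ring $K(\partial)[\delta]$. Over this ring $Q$ is still a basis of the kernel of $F$, so it is left invertible by (F3). Clearing denominators gives $0\ne l\in K[\partial]$ with $le_i=0$ for all $i$. By induction on $j+k$, every $\delta^j\partial^ke_i$ is a $K$-linear combination of those with $j<\deg\rho_0$ and $k<\deg l$. Thus $T$ has finite dimension.

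Apply Lemma~\ref{lem:generator} to $\rho\triangleq\pi\delta^\gamma$, whose order is $2\gamma\ge h$. Put $D\triangleq\diag(\rho,1,\dots,1)$. The entries of $Ue$ are the classes of the rows of $U$, so the rows of $DU$ vanish in $T$. This means that $DU=PQ$ for some $P\in\Op^{m\times N}$. Then
\[
\bar P\triangleq\delta^\gamma D^{-1}P,\qquad \bar Q\triangleq QU^{-1}\delta^{-\gamma}
\]
is a flat pair. The matrix $\pi\bar P=\diag(1,\rho,\dots,\rho)P$ has entries in $\Op$. So has $\pi\bar Q$, which is finite and of non-negative order.
\end{proof}

The proof of (a) is constructive.

\begin{alg}[A $\pi$-flat output with the shortest prediction]\label{alg}~
\begin{description}
\item[Input:] $F\in\Op^{n\times N}$ of full row rank.
\item[Output:] The horizon $h$ and a flat pair with $\ord\bar P=0$ and $\ord\bar Q=-h$, or \textsc{fail} if no polynomial is admissible.
\item[Procedure:]~
\begin{enumerate}
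\item Compute $W$ and $L$ as in \eqref{eq:echelon}. If some $\ini L_{jj}$ is not in $K$, return \textsc{fail}.
\item Let $Q$ be the last $m$ columns of $W$, and write $W^{-1}=\binom{G}{P}$, where $P$ has $m$ rows.
\item By Proposition~\ref{prop:reduce}(i), find $U$ such that $Q_*\triangleq QU$ is order-reduced, and make $G$ order-reduced by rows.
\item Divide each row of $U^{-1}P$ by $G$ as in Lemma~\ref{lem:div}. The remainders form $P_*$.
\item Return $h=-\ord P_*$, $\bar P=\delta^hP_*$ and $\bar Q=Q_*\delta^{-h}$.
\end{enumerate}
\end{description}
\end{alg}

\begin{rem}
The algorithm needs field operations, derivatives, shifts and zero tests on the coefficients, and comparisons in $\Gamma$. We claim no complexity bound. Parts (b) and (c) are existence statements. As in \cite{ACLM}, the coefficients of a flat pair may have poles.
\end{rem}

\subsection{$\pi$-0-flatness}

Following \cite{ACLM}, the system is \emph{$\pi$-0-flat} if it has a $\pi$-flat output that does not depend on $u$, that is, if the last $m$ columns of $\bar P$ can be taken zero. A \emph{0-projector} is a projector whose last $m$ columns are zero. No assumption on $B$ is needed below.

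\begin{thm}\label{thm:zero}
System \eqref{eq:sys} is $\pi$-0-flat for some $\pi$ if and only if $F$ is weakly hyper-regular and there is a 0-projector. In that case $-\ord E$ attains a minimum $h_0$ on the 0-projectors, and for $\gamma\in\Gamma_+$:
\begin{enumerate}[(a)]
\item the system is $\pi$-0-flat for some $\pi$ of order $\gamma$ if and only if $2\gamma\ge h_0$;
\item if $m\ge2$, it is $\delta^\gamma$-0-flat if and only if $2\gamma\ge h_0$ and there is a finite 0-projector.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Q$ be an order-reduced basis of $\NuFr$, and let $Q_x$ consist of its first $n$ rows. By Lemma~\ref{lem:horizon}, the 0-projectors are the matrices $Q(P_x,0)$ with $P_xQ_x=\ID_m$, and they have order $\ord P_x$. If there is one, $h_0$ exists by Proposition~\ref{prop:reduce}(ii) applied to $Q_x$.

If the last $m$ columns of $\bar P$ vanish, then $\bar Q\bar P$ is a 0-projector. With Theorem~\ref{thm:crit}, this gives all the necessary conditions. For sufficiency, repeat the proofs of Theorem~\ref{thm:main}(a) and (b) with 0-projectors and $h_0$. The last $m$ columns of $P_*$ and $P_1$ are then zero, and so are those of $P_2$ and $P$.
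\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Computation of the horizon}

In Example~\ref{ex:intro}, the matrix
\[
F=\begin{pmatrix}\partial&0&-\delta^{\tau_1}&0\\0&\partial&-t\delta^{\tau_1}&-\delta^{\tau_2}\end{pmatrix}
\]
is hyper-regular, because $B$ is invertible over $K(\delta)$. The matrices
\[
Q_*=\begin{pmatrix}-\partial\delta^{\tau_1}&\delta^{\tau_2}\\(1-t\partial)\delta^{\tau_1}&t\delta^{\tau_2}\\-\partial^2&\partial\delta^{\tau_2-\tau_1}\\0&1\end{pmatrix},\qquad
P_*=\begin{pmatrix}-\delta^{-\tau_1}t&\delta^{-\tau_1}&0&0\\0&0&0&1\end{pmatrix}
\]
satisfy $FQ_*=0$ and $P_*Q_*=\ID_2$, and $Q_*$ is order-reduced. The left kernel of $Q_*$ is the row space of $F$, which is order-reduced by rows with initial coefficient $(\partial\ID_2,0)$. The row $(-t,1,0,0)$ is not in the row module of this coefficient. By Lemma~\ref{lem:div}, $h=\tau_1$, and this horizon is attained by
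\[
y=(x_2-tx_1,\ u_2).
\]
On the other hand, the first two rows of $Q_*$ form a square matrix whose inverse has the rows $\delta^{-\tau_1}(-t,1)$ and $\delta^{-\tau_2}(-t\partial,\partial)$. So $h_0=\tau_2$.

\subsection{A denominator of minimal degree}

Let $p\in K[\delta]$ have constant coefficients, order $0$ and at least two terms. Consider
\begin{equation}\label{eq:p}
\dot x_1=p\,u_1,\qquad \dot x_2=u_2 .
\end{equation}
Its matrix is hyper-regular, and the columns $(p,0,\partial,0)^\top$ and $(0,1,0,\partial)^\top$ form an order-reduced basis $Q_*$. The corresponding output is $z=(p^{-1}x_1,x_2)$, so $h=h_0=0$. We use the following observation.
\begin{quote}
$(*)$ Let $\mathcal R$ be a subring of $K(\delta)$ that contains $p$ and is stable under the derivation. If a projector of \eqref{eq:p} has entries in $\mathcal R[\partial]$, then $p^{-1}\in\mathcal R$.
\end{quote}
Indeed, write the projector as $Q_*P$. Its third row is $\partial$ times the first row of $P$, so $P_{11}\in\mathcal R[\partial]$. Moreover $P_{11}p+P_{13}\partial=1$. With the powers of $\partial$ written on the right, the term of $P_{11}$ free of $\partial$ is therefore $p^{-1}$.

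Now let $\Gamma=\ZZ$ and $p=\prod_{i=1}^d(\delta-e^{\lambda_i})$, with distinct real $\lambda_i$. By $(*)$ with $\mathcal R=\RR[\delta,\pi^{-1}]$, if $\pi$ and the flat pair have constant coefficients, then $p$ divides $\pi$ and $\deg\pi\ge d$. By $(*)$ with $\mathcal R=K[\delta^\pm]$, there is no finite projector. So the least admissible degree is $1$, by Corollary~\ref{cor}.

Here is an explicit output. Let $L_i$ and $\Lambda_i$ be the Lagrange basis polynomials for the nodes $(e^{\lambda_j})_j$ and $(\lambda_j)_j$ respectively, and put
\[
g\triangleq\sum_ie^{\lambda_it}L_i(\delta),\qquad
\tilde g\triangleq\sum_ie^{-\lambda_it}\Lambda_i(\partial),\qquad
c(t)\triangleq-\sum_i\frac{e^{\lambda_i(t-1)}}{p'(e^{\lambda_i})}.
\]
Then $(1-\delta)g=cp$. In $\tilde gg=\sum_{i,j}e^{(\lambda_j-\lambda_i)t}\Lambda_i(\partial+\lambda_j)L_j(\delta)$, the term free of $\partial$ is $\sum_jL_j=1$. So $1-\tilde gg=r\partial$ with $r\in\Op$. The substitution $y_1=z_2+gz_1$, $y_2=z_1-\tilde gy_1$ is invertible over $\Op$. Hence $\xi$ is obtained from $y$ by a matrix over $\Op$, while
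\[
(1-\delta)y_1=(1-\delta)x_2+c\,x_1,\qquad y_2=r\,u_1-\tilde g\,x_2 .
\]

\subsection{The restrictions are needed}

\paragraph{Incommensurate delays.}
Let $\Gamma=\ZZ\tau_1\oplus\ZZ\tau_2$ with $\tau_1,\tau_2>0$. In \eqref{eq:p}, take $p=\prod_{j=1}^d(1-\delta^{\omega_j})$ with $\omega_j\triangleq\tau_1+j\tau_2$, and let $\pi$ be admissible.

Fix $j$. Since $(\omega_j,\tau_2)$ is a basis of $\Gamma$, each element of $K(\delta)$ expands as a Laurent series in $\delta^{\tau_2}$ over the skew field $K(\delta^{\omega_j})$. Let $\mathcal R$ consist of the elements whose coefficients all lie in $K[\delta^{\pm\omega_j}]$. If no two exponents of $\pi$ were congruent modulo $\omega_j$, the lowest coefficient of $\pi$ would be a monomial, and $\pi^{-1}$ would lie in $\mathcal R$. By $(*)$ so would $p^{-1}$, and hence $(1-\delta^{\omega_j})^{-1}$, which is false.

Different $j$ require different pairs of exponents. So the number $k$ of terms of $\pi$ satisfies $\binom k2\ge d$, although $h=0$. Thus Theorem~\ref{thm:main}(c) fails for incommensurate delays.

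\paragraph{One input.}
Let $\Gamma=\ZZ$. For $\dot x=pu$, with $p$ as in \eqref{eq:p}, every flat pair has $\bar Q=(p,\partial)^\top\kappa$ with $0\neq\kappa\in K(\delta)$. Suppose that $\pi\bar P$ and $\pi\bar Q$ have entries in $\Op$. The leading coefficient of $\pi\partial\kappa$ gives $\pi\kappa\in K[\delta]$. The term free of $\partial$ in $\pi\bar P(p,\partial)^\top=\pi\kappa^{-1}$ gives $\pi\kappa^{-1}\in K[\delta]p$. Adding degrees, $2\deg\pi\ge\deg p$. So (c) fails for $m=1$.

For $\dot x=bu$ with $b=t+\delta$, the matrix $F=(\partial,-b)$ has the right inverse $(b,\partial)^\top$ over $\Op$. Every flat pair has $\bar Q=(1,b^{-1}\partial)^\top\kappa$ with $\kappa\in K(\delta)$, and $\kappa^{-1}$ is the term free of $\partial$ in the first entry of $\bar P$. If the pair were finite, $\kappa^{-1}$ and $b^{-1}\kappa$ would lie in $K[\delta^\pm]$, and so would $b^{-1}$, which is false. So (b) also fails for $m=1$. By Corollary~\ref{cor}, this system becomes flat when an uncoupled integrator with its own input is added.

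\section{Conclusion}

For linear systems of full row rank with meromorphic coefficients and finitely many constant delays, weak hyper-regularity decides $\pi$-flatness on $\Sig$. The horizon $h$ gives the shortest prediction and the possible orders of $\pi$. With at least two inputs, the existence of a finite projector decides whether infinite memory can be avoided. If moreover the delays are commensurate, these three data determine every admissible polynomial.

We have not determined all the admissible polynomials for incommensurate delays, for a single input, or for $\pi$-0-flat outputs. The complexity of Algorithm~\ref{alg} and the avoidance of poles on a prescribed time interval also remain to be studied.

\appendix

\section{Modules of Finite Length}\label{app:length}

The next lemma is a module version of a classical property of the matrices of maximal rank in a linear space \cite{Flanders}.

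\begin{lem}\label{lem:length}
Let $S$ be an $\RR$-algebra, $Y$ a left $S$-module of finite length, $x\in Y$, and $V\subset Y$ a real subspace. Then some $z\in x+V$ satisfies $\ann_S(z)\,V\subset Sz$.
\end{lem}
\begin{proof}
Write $\ell$ for the length. We first show that homomorphisms $f,g\colon X\to Z$ of modules of finite length satisfy
\begin{equation}\label{eq:pencil}
\ell\bigl(\im(f+\lambda g)\bigr)\ge\ell\bigl(\im f+g(\ker f)\bigr)
\end{equation}
for all but finitely many $\lambda\in\RR$. We use induction on $\ell(X)$.

Suppose that $f$ is injective. The submodules $\ker(f+\lambda g)$, $\lambda\ne0$, are then independent. Indeed, take a shortest relation $\sum x_i=0$ with $0\ne x_i\in\ker(f+\lambda_ig)$ and distinct $\lambda_i$. Applying $g$ gives $f(\sum\lambda_i^{-1}x_i)=0$, so $\sum\lambda_i^{-1}x_i=0$, and the two relations combine into a shorter one. Hence only finitely many of these kernels are non-zero, and \eqref{eq:pencil} follows.

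Otherwise put $Z_0\triangleq g(\ker f)$, and let $f',g'\colon X/\ker f\to Z/Z_0$ be the induced maps. For $\lambda\ne0$, the image of $f+\lambda g$ contains $Z_0$. By induction, for all but finitely many $\lambda$, its length is
\[
\ell(Z_0)+\ell\bigl(\im(f'+\lambda g')\bigr)\ge\ell(Z_0)+\ell(\im f')=\ell(\im f+Z_0).
\]
This proves \eqref{eq:pencil}.

Now choose $z\in x+V$ with $\ell(Sz)$ maximal, and let $v\in V$. Apply \eqref{eq:pencil} to the two projections of $S(z,v)\subset Y\oplus Y$ to $Y$. For a suitable $\lambda$ we obtain
\[
\ell(Sz)\ge\ell\bigl(S(z+\lambda v)\bigr)\ge\ell\bigl(Sz+\ann_S(z)v\bigr).
\]
Hence $\ann_S(z)v\subset Sz$.
\end{proof}

\section{Meromorphic Difference Equations}\label{app:difference}

For functions meromorphic on all of $\CC$, the next lemma is due to Praagman \cite{Praagman}. We adapt the vector bundle argument to the real line.

\begin{lem}\label{lem:difference}
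For every $G\in\Gl_d(K)$ there is $X\in\Gl_d(K)$ with $X(t)=G(t)X(t-1)$.
\end{lem}
\begin{proof}
After a translation of time, there is $0<\varepsilon<1/2$ such that $G$ extends to an invertible holomorphic matrix on the square $\Delta=\{|\operatorname{Re}\zeta|<\varepsilon,\ |\operatorname{Im}\zeta|<\varepsilon\}$. Put $I\triangleq(-1-\varepsilon,\varepsilon)$ and $\Omega\triangleq I+i(-\varepsilon,\varepsilon)$. In $\Omega\times\CC^d$, identify $(\zeta-1,w)$ with $(\zeta,G(\zeta)w)$ for $\zeta\in\Delta$. This defines a holomorphic vector bundle on the annulus $\{|\operatorname{Im}\zeta|<\varepsilon\}/\ZZ$.

Every holomorphic vector bundle on a non-compact Riemann surface is trivial \cite[Thm.~30.4]{Forster}. A global frame is a holomorphic map $Z\colon\Omega\to\Gl_d(\CC)$ with $Z(\zeta)=G(\zeta)Z(\zeta-1)$ on $\Delta$.

On $I$, write $Z=Z_1+iZ_2$ with $Z_1,Z_2$ real analytic. Since $G$ is real, both satisfy the equation on $(-\varepsilon,\varepsilon)$. The polynomial $\det(Z_1(0)+\lambda Z_2(0))$ is non-zero at $\lambda=i$, hence at some real $\lambda$. Put $X_0\triangleq Z_1+\lambda Z_2$.

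The rule $X_{k+1}(t)=G(t)X_k(t-1)$, used in both directions, defines meromorphic matrices $X_k$ on $I+k$ for all $k\in\ZZ$. Only consecutive intervals overlap. On their overlap $X_k$ and $X_{k+1}$ agree, because $X_0$ and $X_1$ do. So the $X_k$ glue to a meromorphic solution $X$ on $\RR$ with $\det X(0)\ne0$.
\end{proof}

\end{document}
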